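# Discarded messages still vote: privacy noise and the exact convergence condition of resilient distributed online estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article asks whether the messages that a Byzantine-resilient estimator discards can still decide its limit. We study the algorithm of Wang, Zhang and Liu, which trims $F$ extreme messages on each side and adds Laplace privacy noise proportional to the step size $\alpha_k$. We take a scalar parameter, unit edge weights, a $(2F+1)$-robust digraph, $F$-local faults, and nonincreasing step sizes with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2\log(k+2)<\infty$. We prove that the estimates converge to the parameter under every attack if and only if one of two conditions holds. The first is that $(F+1)$-neighbor bootstrap percolation from the non-faulty sensors reaches all non-faulty agents. The second is that $\sum\alpha_k^{3/2}=\infty$ and a constant $\Lambda$, determined by the positions of the sensors and faults, is negative. The second case is created by the privacy noise and permits learning from fewer than the $F+1$ sensors that noise-free trimming needs. If instead $\Lambda>0$ and the series diverges, faulty agents that merely repeat a constant impose it on every agent that the percolation misses.

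**KEYWORDS**

differential privacy, distributed online estimation, noise-induced drift, resilient estimation, stochastic approximation

## 1 | INTRODUCTION

In distributed online estimation, agents learn a common parameter by combining their own measurements with their neighbors' estimates [1]. Most agents need no sensor: with linear averaging, one sensor can inform every agent that it reaches by a directed path.

This property is lost when agents protect themselves against Byzantine faults by removing the $F$ largest and $F$ smallest messages [2], because a few correct messages look like a few false ones. Usevitch and Panagou [3] showed that noise-free trimming needs at least $F+1$ leaders to track a reference, and that $(2F+1)$-robustness does not suffice even then. The sufficient conditions in [3–5] arrange that each agent without direct information hears at least $F+1$ non-faulty agents that have already learned. This is a bootstrap percolation condition, and it also underlies recent work on partial leader–follower consensus [6].

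Differential privacy brings noise into the same filter. Fiore and Russo [7] combined trimming with exponentially decaying noise. Wang, Zhang and Liu [8] proposed an estimator whose noise decays only as fast as its step size. They stated that it converges on every $(2F+1)$-robust digraph as soon as one non-faulty agent has a sensor. Without noise, the argument of [3] rules this out. It is therefore natural to ask whether the privacy noise can carry information through the filter.

It can. A discarded low message uses up one of the $F$ removals on the low side, so the retained messages are biased downward. The bias would vanish if the agents agreed, but the noise keeps them about $\sqrt{\alpha_k}$ apart. Each step thus moves them by about $\alpha_k^{3/2}$ toward the discarded message.

The one-step bias is familiar from robust statistics [9], and attacks that exploit the spread of honest values are known in distributed learning [10]. Chen et al. [11] used noise to bring a median close to a mean, with a variance that grows with the horizon so as to cover the differences between agents. Here the noise tends to zero, and the issue is whether its effects add up. The article makes three contributions, all under the assumptions in the abstract.

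First, we give a necessary and sufficient condition for almost sure and mean square convergence under every attack (Theorem 2). Compared with [3–5], it includes networks in which no agent hears $F+1$ sensors. For $\alpha_k=a(k+1)^{-\gamma}$, such networks can learn only if $\gamma\le 2/3$. The condition also shows that Theorems 4 and 5 of [8] do not hold as stated, and it replaces them.

Second, in this new regime and with light-tailed measurement noise, we prove the almost sure rate $O(k^{-\gamma/2}\log k)$, whose exponent is exact (Theorem 3).

Third, we show that faulty agents benefit from the same effect. A constant $\Lambda$ decides which side wins. We give a local majority rule for its sign (Theorem 1) and describe what happens when the faulty side wins (Theorem 4).

Section 2 sets up the model, Section 3 contains the results and proofs, Section 4 gives examples, and Section 5 concludes.

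We write $\|x\|$ for the maximum norm, $\operatorname{osc}x=\max_i x_i-\min_i x_i$, $\mathbf 1$ for the all-ones vector, and $\mathbf e_j$ for a coordinate vector. Vector inequalities are componentwise. The constants $c,C>0$ are deterministic and may change from line to line. Constants in almost sure $O(\cdot)$ statements may be random.

## 2 | PRELIMINARIES

### 2.1 | Graph theory

Let $\mathcal G$ be a digraph without loops on a set $\mathcal V$ of $N\ge2$ agents, and let $\mathcal N_i$ be the set of in-neighbors of $i$. A set is *$r$-reachable* if one of its members has at least $r$ in-neighbors outside it. The graph is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable [2]. For $r\ge2$, applying this to $\{i\}$ and its complement gives $|\mathcal N_i|\ge r$.

### 2.2 | Observation model

Agent $i$ observes $y_i(k)=H_i\theta^*+\omega_i(k)$, where $\theta^*\in\mathbb R$ is unknown and $H_i$ is a fixed vector. Put $h_i=H_i^TH_i$. The agent is a *sensor* if $h_i>0$.

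### 2.3 | Fault/adversary model

Let $\mathcal A$ be the set of faulty agents, possibly empty, and let $\mathcal R=\mathcal V\setminus\mathcal A$. An *attack* is any measurable choice of the messages sent by $\mathcal A$. The messages may differ between recipients and may depend on all noises.

**A1.** $F\ge1$, $\mathcal G$ is $(2F+1)$-robust, and $|\mathcal N_i\cap\mathcal A|\le F$ for all $i\in\mathcal R$.

**A2.** $\mathcal R$ contains a sensor.

**Definition 1.** Start with the sensors in $\mathcal R$, and repeatedly add any agent of $\mathcal R$ that has at least $F+1$ in-neighbors in the current set. Call the final set $\mathcal C$, and put
$$\mathcal S=\mathcal R\setminus\mathcal C,\qquad p_i=|\mathcal N_i\cap\mathcal C|,\qquad q_i=|\mathcal N_i\cap\mathcal A|.$$

Thus $p_i,q_i\le F$ for $i\in\mathcal S$.

### 2.4 | Differential privacy

Agent $i\in\mathcal R$ broadcasts $\tilde x_i(k)=x_i(k)+n_i(k)$, where $x_i(k)$ is its estimate. Here $n_i(0)=0$, and the $n_i(k)$, $k\ge1$, are independent centered Laplace variables of scale $\kappa\alpha_{k-1}$. The choice $\kappa=\delta\max_i\|H_i\|_1/\epsilon$ gives $\epsilon$-differential privacy for a change of size $\delta$ in one measurement [8]. We allow any $\kappa>0$.

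**A3.** The vectors $(\omega_i(k))_{i\in\mathcal R}$, $k\ge0$, are i.i.d., centered, square integrable, and independent of the privacy noise.

**A4.** The step sizes $\alpha_k>0$ are nonincreasing, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2\log(k+2)<\infty$.

Assumption A4 covers $\alpha_k=a(k+1)^{-\gamma}$ for all $1/2<\gamma\le1$. Assumptions A1–A4 are in force throughout. Put
$$t_k=\sum_{j<k}\alpha_j,\qquad s_k=\kappa\sqrt{2\alpha_k},\qquad \Gamma_k=\sum_{j<k}s_j\alpha_j=\sqrt2\,\kappa\sum_{j<k}\alpha_j^{3/2}.$$

## 3 | MAIN RESULT

### 3.1 | The algorithm and its comparison systems

For a finite list $d$ of reals and integers $a,b\ge0$, define
$$P_a(d)=\min_{|J|\le a}\sum_{j\notin J}\max(d_j,0),\qquad T_{a,b}(d)=P_a(d)-P_b(-d).$$
So $T_{a,b}$ sums the list after removing up to $a$ of its largest positive entries and up to $b$ of its smallest negative entries. It is positively homogeneous, and it is nondecreasing and 1-Lipschitz in each entry. Appending an entry $t$ gives
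$$T_{a,b}(d,t)\le T_{a-1,b}(d)\quad(a\ge1),\qquad T_{a,b}(d,t)\ge T_{a,b-1}(d)\quad(b\ge1).\tag{1}$$
The first is an equality if $t\ge\max(0,\max d)$, and the second if $t\le\min(0,\min d)$.

Let $m_{ji}(k)$ be the message from $j$ to $i$. With unit weights and any deterministic $x(0)$, the algorithm of [8] is
$$x_i(k+1)=\tilde x_i(k)+\alpha_kT_{F,F}\big((m_{ji}(k)-\tilde x_i(k))_{j\in\mathcal N_i}\big)+\alpha_kH_i^T\big(y_i(k)-H_i\tilde x_i(k)\big).\tag{2}$$

Since $\mathbb E\sum_k\|n(k)\|^2<\infty$, it suffices to study $z_i(k)=\tilde x_i(k)-\theta^*$, $i\in\mathcal R$. Put $w_i(k)=\alpha_kH_i^T\omega_i(k)+n_i(k+1)$ and
$$f_i(z)=T_{F-q_i,F}\big((z_j-z_i)_{j\in\mathcal N_i\cap\mathcal R}\big)-h_iz_i,\qquad i\in\mathcal R,$$
$$G_i(z)=T_{F-q_i,F-p_i}\big((z_j-z_i)_{j\in\mathcal N_i\cap\mathcal S}\big),\qquad i\in\mathcal S.$$
By (1), every attack satisfies
$$z(k+1)\le z(k)+\alpha_kf(z(k))+w(k).\tag{3}$$
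Since $T_{F,F}$ is odd, (3) also holds for $(-z,-w)$.

In the *upper attack*, all faulty agents send $\max_{j\in\mathcal R}\tilde x_j(k)$. Then (3) is an equality, and (1) gives
$$z_{\mathcal S}(k+1)\ge z_{\mathcal S}(k)+\alpha_kG(z_{\mathcal S}(k))+n_{\mathcal S}(k+1).\tag{4}$$

Fix $k_*\ge1$ with $\alpha_{k_*}(N+\max_ih_i)\le1/2$. For $k\ge k_*$, the maps $z\mapsto z+\alpha_kf(z)$ and $z\mapsto z+\alpha_kG(z)$ preserve order. By (3) for $\pm z$, $\|z(k_*)\|$ has a square integrable bound that does not depend on the attack.

### 3.2 | Analysis of the privacy noise

In this subsection $\mathcal S\ne\emptyset$. The map $G:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal S}$ is Lipschitz, positively homogeneous, and unchanged when a multiple of $\mathbf 1$ is added to its argument. The first lemma combines the spanning tree argument of [12] with a standard argument for products of stochastic matrices, as in [13].

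**Lemma 1.** *Let $\mathcal L$ be the finite set of unit-weight Laplacians of digraphs on $\mathcal S$ that have a directed spanning tree. For all $x,y$, there is $L\in\operatorname{conv}\mathcal L$ with $G(x)-G(y)=-L(x-y)$. Moreover, if $L_k\in\operatorname{conv}\mathcal L$ and $0<\beta_k\le1/(2N)$, then the matrices $I-\beta_kL_k$ are stochastic and*
$$\operatorname{osc}\big((I-\beta_mL_m)\cdots(I-\beta_1L_1)x\big)\le Ce^{-c\sum_{k\le m}\beta_k}\operatorname{osc}x.$$

*Proof.* Near a point with distinct coordinates, $G$ is the linear map $-L$, where $L$ is the Laplacian of the retained edges. Agent $i$ has lost at most $p_i+q_i+(F-p_i)+(F-q_i)=2F$ of its incoming edges in $\mathcal G$. If the retained graph had two source components, neither would be $(2F+1)$-reachable in $\mathcal G$. Hence $L\in\mathcal L$. Integrating along the segment from $y$ to $x$ proves the first claim when $x$ has distinct coordinates. The general case follows by compactness of $\operatorname{conv}\mathcal L$.

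Divide time into consecutive windows with $\sum\beta_k\in[1,2]$. In each window, some member of $\mathcal L$ has weight at least $1/|\mathcal L|$ in $\sum\beta_kL_k$. Since $1-N\beta_k\ge e^{-2N\beta_k}$, the product over the window has entries at least $b=e^{-4N}/|\mathcal L|$ on the diagonal and on the edges of that member's spanning tree.

Among $N^2$ consecutive windows, some root occurs $N$ times. The set of agents that it has reached through such entries never shrinks, and it grows in each of these $N$ windows until it equals $\mathcal S$. The product over the $N^2$ windows therefore has a column bounded below by $b^{N^2}$, so it contracts $\operatorname{osc}$ by the factor $1-b^{N^2}$. ∎

Let $W$ be a standard Brownian motion in $\mathbb R^{\mathcal S}$, with filtration $\mathcal F_t$, and let $X^x$ solve
$$X^x(t)=x+\int_0^tG(X^x(u))\,du+W(t).\tag{5}$$
Write $X=X^0$ and $Q_m=\sup_{m\le t\le m+1}\operatorname{osc}X(t)$. The next lemma defines $\Lambda$ by the Poisson equation method of stochastic approximation [14].

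**Lemma 2.** *(i) Each moment of $Q_m$ is bounded in $m$, and $Q_m=O(\log m)$ a.s.*

*(ii) The limit*
$$\Lambda=\lim_{t\to\infty}\mathbb EX_i(t)/t\tag{6}$$
*exists and does not depend on $i\in\mathcal S$. There is a nondecreasing function $U$ with $U(0)=0$, $U(x+a\mathbf 1)=U(x)+a$, and $\mathbb EU(X^x(t))=U(x)+\Lambda t$.*

*(iii) $M(t)=U(X(t))-\Lambda t$ is a martingale, and $\mathbb E[e^{\lambda(M(t+u)-M(t))}\mid\mathcal F_t]\le e^{C\lambda^2u}$ for $\lambda\in\mathbb R$ and $0\le u\le\alpha_0$.*

*Proof.* Apply Lemma 1 to the Euler approximations of (5), which converge pathwise. The largest coordinate of $X^x-X^y$ is nonincreasing in $t$, the smallest is nondecreasing, and
$$\operatorname{osc}(X^x(t)-X^y(t))\le Ce^{-ct}\operatorname{osc}(x-y).\tag{7}$$

(i) Let $X^{(j)}$ be the solution started from $0$ at time $j$, and let $V_j=\sup_{u\le1}\|W(j+u)-W(j)\|$. By Gronwall's inequality, $\|X^{(j)}\|\le CV_j$ on $[j,j+1]$. On $[m,m+1]$, write $X=X^{(m)}+\sum_{j<m}(X^{(j)}-X^{(j+1)})$. Then (7) gives $Q_m\le C\sum_{j\le m}e^{-c(m-j)}V_j$. The $V_j$ are identically distributed with Gaussian tails, which proves (i).

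(ii) All coordinates of $X^x(t)-X(t)$ tend to a common limit in $[\min x,\max x]$. Let $U(x)$ be its expectation. Then $U$ is nondecreasing and commutes with adding constants. Hence it is 1-Lipschitz, and $\min x\le U(x)\le\max x$.

Compare both $X^x$ and $X$ with the solution started from $0$ at time $t$. The Markov property gives $U(x)=\mathbb EU(X^x(t))-\varphi(t)$, where $\varphi(t)=\mathbb EU(X(t))$. This identity and the Markov property show that $\varphi$ is additive. It is also continuous, so $\varphi(t)=\Lambda t$ for some $\Lambda$. Now (i) gives (6).

(iii) The martingale property follows from (ii). Put $V=\sup_{v\le u}\|W(t+v)-W(t)\|$. Comparison with the noise-free solution started at $X(t)$ shows that $U(X(t+u))$ lies within $CV$ of an $\mathcal F_t$-measurable variable. The increment of $M$ is therefore centered and bounded in absolute value by $C(V+\mathbb EV)$. So it is conditionally sub-Gaussian with variance parameter $Cu$. ∎

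*Remark 1.* The constant $\Lambda$ depends only on the graph induced on $\mathcal S$ and on the numbers $p_i,q_i$. The proof gives $\mathbb E\min X(t)\le\Lambda t\le\mathbb E\max X(t)$, with a bounded gap between the two sides. A nonzero sign can thus be certified at a finite $t$.

Often the sign can be read off the graph. Let $\mathcal K$ be the set of agents of $\mathcal S$ that reach all of $\mathcal S$ by paths inside $\mathcal S$. It is nonempty by the proof of Lemma 1.

**Theorem 1** (Local majority). *Under A1, suppose $\mathcal S\neq\emptyset$. Exchanging all $p_i$ with $q_i$ changes $\Lambda$ to $-\Lambda$. If $p_i=q_i$ on $\mathcal K$, then $\Lambda=0$. If $p_i\ge q_i$ on $\mathcal K$, with strict inequality somewhere on $\mathcal K$, then $\Lambda<0$. With the inequalities reversed, $\Lambda>0$.*

*Proof.* The exchange replaces $G$ by $\tilde G(x)=-G(-x)$. Let $\tilde X^x$ solve (5) with $\tilde G$ and the same $W$. Then $-\tilde X^0$ has the law of $X$, which proves the first claim.

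No edge enters $\mathcal K$ from $\mathcal S\setminus\mathcal K$, so the coordinates in $\mathcal K$ evolve on their own. Lemmas 1 and 2 apply to them and give the same $\Lambda$. We may therefore assume that $\mathcal S=\mathcal K$, which is strongly connected. The second claim follows, and by symmetry it remains to treat $q\ge p$ with $q_o>p_o$ for some $o$.

In this case $G\ge\tilde G$, so $D=X^x-\tilde X^x\ge0$ by the Euler approximations. For each edge from $j$ to $i$,
$$\dot D_i+ND_i\ge\big[G_i(\tilde X^x+D_j\mathbf e_j)-G_i(\tilde X^x)\big]+\big[G_i(\tilde X^x)-\tilde G_i(\tilde X^x)\big].\tag{8}$$
Both brackets are continuous and nonnegative, so $D_i$ stays positive once it is positive.

Let $y^{ji}$ have coordinate $0$ at $i$, $1$ at $j$, and $2$ elsewhere. Agent $i$ has at least $2F+1-p_i-q_i>F-q_i$ in-neighbors in $\mathcal S$. Hence, when $\tilde X^x=y^{ji}$, the first bracket is positive if $D_j>0$, and the second is positive if $i=o$.

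Every continuous path starting at $x$ equals $\tilde X^x$ for some continuous driving path. Choose one that, before time 1, visits a point $y^{jo}$ and then the points $y^{ji}$ for the edges of a spanning tree rooted at $o$, in order from the root. By (8), $\min D(1)>0$ for this driving path. Solutions depend continuously on the driving path, and Wiener measure has full support. Thus $\psi(x)=\mathbb E\min D(1)>0$ for every $x$.

The function $\psi$ is continuous and invariant under adding constants. By Lemma 2(i), $\mathbb E\psi(\tilde X^0(m))\ge c>0$ for all $m$. By Lemma 2(ii),
$$\mathbb EU(\tilde X^x(1))\le U(x)+\Lambda-\psi(x).$$
Iteration gives $\mathbb EU(\tilde X^0(m))\le(\Lambda-c)m$. The left side is $-\Lambda m+O(1)$, so $\Lambda\ge c/2$. ∎

To pass from Brownian motion to Laplace noise, we use the Komlós–Major–Tusnády theorem.

**Lemma 3** ([15]). *An i.i.d. sequence $\xi_j$ with mean 0, variance 1, and a moment generating function finite near 0 can be constructed together with i.i.d. standard normal variables $g_j$ so that, for all $k\ge1$ and $y>0$,*
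$$\mathbb P\Big[\max_{l\le k}\Big|\sum_{j<l}(\xi_j-g_j)\Big|>C\log k+y\Big]\le Ce^{-cy}.$$

Fix any $o\in\mathcal S$, and define
$$Z(k_*)=0,\qquad Z(k+1)=Z(k)+\alpha_kG(Z(k))+n_{\mathcal S}(k+1).\tag{9}$$

**Lemma 4** (Drift law). *(i) $Z(k)-\Lambda\Gamma_k\mathbf 1$ converges a.s. to a finite multiple of $\mathbf 1$, and the supremum of its norm is square integrable.*

*(ii) If $\Lambda<0$ and $\alpha_k=a(k+1)^{-\gamma}$ with $1/2<\gamma\le2/3$, then a.s. $\operatorname{osc}Z(k)=O(s_k\log k)$ and, for all large $j$, uniformly in $k\ge j$,*
$$Z_o(k)-Z_o(j)\le-\tfrac12|\Lambda|(\Gamma_k-\Gamma_j)+O(s_j\log j).\tag{10}$$

*Proof.* The claims concern only the law of $Z$, so we may choose the probability space. Write $n_{\mathcal S}(k+1)=\sqrt2\kappa\alpha_k\xi_k$, and apply Lemma 3 independently to each coordinate. Take $W$ with $\Delta W_k:=W(t_{k+1})-W(t_k)=\sqrt{\alpha_k}\,g_k$.

*Step 1: replacing the noise.* By Lemma 3 and a union bound, $\|\sum_{j<k}(\xi_j-g_j)\|\le\Xi\log(k+2)$ for all $k$, with $\Xi\in L^2$. Put
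$$\rho(k)=-\sqrt2\kappa\sum_{j\ge k}\alpha_j(\xi_j-g_j).$$
Assumption A4 gives $\alpha_k=O(k^{-1/2})$. Summation by parts then shows that the series converges and
$$\|\rho(k)\|\le C\,\Xi\Big(\alpha_k\log(k+2)+\sum_{j>k}\alpha_j/j\Big)\to0.\tag{11}$$
The Cauchy–Schwarz and Hardy inequalities give
$$\sum_k\alpha_k\sum_{j>k}\alpha_j/j=\sum_{j\ge1}\alpha_jt_j/j\le2\sum_j\alpha_j^2.$$
Hence $\sup_k\|\rho(k)\|$ and $\sum_k\alpha_k\|\rho(k)\|$ lie in $L^2$.

*Step 2: an approximate solution.* Put $Y=X-U(X)\mathbf 1$, so that $\|Y\|\le\operatorname{osc}X$. Define
$$M_k=\sum_{j<k}s_j\big(M(t_{j+1})-M(t_j)\big),\qquad Z'(k)=s_kY(t_k)+(\Lambda\Gamma_k+M_k)\mathbf 1.$$
Since $\sum s_j^2\alpha_j<\infty$, the martingale $M_k$ converges a.s. and $\sup_k|M_k|\in L^2$.

Let $s(t)=s_k$ on $[t_k,t_{k+1})$. This function is nonincreasing and square integrable, so $\mathbb E\sum_ms(m)^2Q_m^2<\infty$. Therefore $s_kY(t_k)\to0$ a.s., and $\sup_ks_k\|Y(t_k)\|\in L^2$.

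By homogeneity, $G(Z'(k))=s_kG(X(t_k))$. Thus (5) gives
$$Z'(k+1)=Z'(k)+\alpha_kG(Z'(k))+s_k\Delta W_k+e_k,$$
where
$$e_k=s_k\int_{t_k}^{t_{k+1}}\big[G(X(t))-G(X(t_k))\big]dt+(s_{k+1}-s_k)Y(t_{k+1}).$$
By Lemma 2(i), the integrand has $L^8$ norm at most $C\sqrt{\alpha_k}$. Hence
$$(\mathbb E\|e_k\|^8)^{1/8}\le C(\alpha_k^2+s_k-s_{k+1}),\tag{12}$$
which is summable. Consequently $Z'+\rho$ satisfies the recursion in (9) with additive errors $e_k'$ such that $\|e_k'\|\le\|e_k\|+C\alpha_k\|\rho(k)\|$ and $\sum_k\|e_k'\|\in L^2$.

*Step 3: stability.* By Lemma 1, $D=Z-Z'-\rho$ satisfies $D(k+1)=(I-\alpha_kL_k)D(k)-e_k'$ with $L_k\in\operatorname{conv}\mathcal L$. Hence $\sup_k\|D(k)\|\in L^2$, and
$$\max D(k+1)\le\max D(k)+\|e_k'\|,\tag{13}$$
$$\operatorname{osc}D(k)\le Ce^{-ct_k}\operatorname{osc}D(k_*)+C\sum_{k_*\le j<k}e^{-c(t_k-t_{j+1})}\|e_j'\|.\tag{14}$$
By (13), $\max D(k)$ converges, and by (14), $\operatorname{osc}D(k)\to0$. This proves (i).

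*Step 4: proof of (ii).* The right side of (12) is now $O(\alpha_k^{3/2}k^{-1/4})$, and (11) gives $\rho(k)=O(\alpha_k\log k)$. By Markov's inequality and the Borel–Cantelli lemma, $\|e_k'\|=o(\alpha_k^{3/2})$ a.s. Splitting (14) at $j=k/2$ gives $\operatorname{osc}D(k)=O(s_k)$. Together with Lemma 2(i), this proves the bound on $\operatorname{osc}Z(k)$. By (13), for large $j$ and all $k\ge j$,
$$D_o(k)-D_o(j)\le\tfrac14|\Lambda|(\Gamma_k-\Gamma_j)+O(s_j).$$

Since $\sum_{j\le l<k}s_l^2\alpha_l\le s_j(\Gamma_k-\Gamma_j)$ term by term, Lemma 2(iii) shows that
$$\exp\big(\lambda(M_k-M_j)-C\lambda^2s_j(\Gamma_k-\Gamma_j)\big),\qquad k\ge j,$$
is a supermartingale. Take $\lambda=|\Lambda|/(4Cs_j)$. By the maximal inequality, outside an event of probability at most $j^{-2}$,
$$M_k-M_j\le\tfrac14|\Lambda|(\Gamma_k-\Gamma_j)+2\lambda^{-1}\log j\quad\text{for all }k\ge j.$$
Apply the Borel–Cantelli lemma and substitute these bounds in $Z=Z'+\rho+D$ to obtain (10). ∎

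### 3.3 | Convergence analysis

We now allow $\mathcal S=\emptyset$. Define $\nu(k)\in\mathbb R^{\mathcal R}$ by
$$\nu(k_*)=0,\qquad \nu(k+1)=(1-\alpha_k)\nu(k)+w(k).$$
The martingale $B_k=\sum_{k_*\le j<k}w(j)$ is bounded in $L^2$. The difference $\bar B_k=B_k-\nu(k)$ satisfies $\bar B_{k+1}=(1-\alpha_k)\bar B_k+\alpha_kB_k$, so it is a running average of $B$ with the same limit. Thus $\nu(k)\to0$ a.s. and $\sup_k\|\nu(k)\|\in L^2$.

Put $\eta_{k_*}=\|z(k_*)\|$ and $\eta_k=\|\nu(k)\|+\operatorname{osc}Z(k)$ for $k>k_*$, omitting the last term if $\mathcal S=\emptyset$. By Lemma 4,
$$\eta_k\to0\ \text{a.s.},\qquad\sup_k\eta_k\in L^2.\tag{15}$$

The next lemma bounds the error under all attacks by a reflected version of $Z$.

**Lemma 5.** *Under every attack, for all $k\ge k_*$,*
$$\max z(k)\le\max_{k_*\le j\le k}\big\{Z_o(k)-Z_o(j)+C(\eta_j+\eta_k)\big\}\quad\text{if }\mathcal S\ne\emptyset,\tag{16}$$
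$$\max z(k)\le C\max_{k_*\le j\le k}e^{-c(t_k-t_j)}\eta_j\quad\text{if }\mathcal S=\emptyset.\tag{17}$$

*Proof.* List $\mathcal C$ as $i_1,i_2,\dots$ in the order of Definition 1. For a small $\chi\in(0,1/2)$, set $v_{i_l}=1-\chi^l$, and set $v_i=1$ on $\mathcal S$.

The positive differences contribute at most $N\chi^l$ to $f_{i_l}(v)$. If $i_l$ is a sensor, its last term is at most $-h_{i_l}/2$. Otherwise $i_l$ has $F+1$ earlier in-neighbors, so the retained negative differences contribute at most $-\chi^{l-1}/2$. We can therefore fix $\chi$ and $c_0\in(0,1]$ such that $f_i(v)\le-c_0$ on $\mathcal C$.

Suppose $\mathcal S\ne\emptyset$, and put $\mu_k=Z_o(k)-\nu_o(k)$. Since $H_o=0$, the noise cancels in its increments:
$$|\mu_{k+1}-\mu_k|=\alpha_k|G_o(Z(k))+\nu_o(k)|\le N\alpha_k\eta_k.$$
For a large constant $K$, define
$$\ell_{k_*}=K\eta_{k_*},\qquad\ell_{k+1}=\max\{K\eta_{k+1},\ \ell_k+\mu_{k+1}-\mu_k\},$$
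$$u_i(k)=\begin{cases}\ell_kv_i+\nu_i(k),&i\in\mathcal C,\\ \ell_k+Z_i(k)-\mu_k,&i\in\mathcal S.\end{cases}$$
Then $\|u(k)-\ell_kv\|\le\eta_k\le\ell_k/K$. Since $f$ is Lipschitz and positively homogeneous, a sufficiently large $K$ gives $z(k_*)\le u(k_*)$ and, for all $k\ge k_*$:

- (a) $\max u_{\mathcal C}(k)\le\min u_{\mathcal S}(k)$;
- (b) $f_i(u(k))+\nu_i(k)\le-c_0\ell_k/2$ for $i\in\mathcal C$;
- (c) $\ell_{k+1}\ge(1-c_0\alpha_k/2)\ell_k$.

For $i\in\mathcal S$, (a) and the equality case of (1) give $f_i(u(k))=G_i(Z(k))$. Hence
$$u_i(k)+\alpha_kf_i(u(k))+w_i(k)=\ell_k-\mu_k+Z_i(k+1)\le u_i(k+1).$$
For $i\in\mathcal C$, (b), (c) and $0<v_i\le1$ give
$$u_i(k)+\alpha_kf_i(u(k))+w_i(k)\le\ell_kv_i-c_0\alpha_k\ell_k/2+\nu_i(k+1)\le u_i(k+1).$$
By (3), order preservation and induction, $z(k)\le u(k)\le(\ell_k+\eta_k)\mathbf 1$. Since $\ell_k=\max_{k_*\le j\le k}\{K\eta_j+\mu_k-\mu_j\}$, (16) follows.

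If $\mathcal S=\emptyset$, use $\ell_{k+1}=\max\{K\eta_{k+1},(1-c_0\alpha_k/2)\ell_k\}$ instead. Properties (b) and (c) still hold and give (17). ∎

The lemma also applies to $-z$, with $Z$ and $\nu$ driven by the negated noises. Laplace noise is symmetric, so Lemma 4 holds for that process too.

**Theorem 2** (Exact convergence condition). *Assume A1–A4, and take any $\kappa>0$ and any initial estimates. If*
$$\mathcal S=\emptyset,\qquad\text{or}\qquad\Lambda<0\ \text{ and }\ \sum_k\alpha_k^{3/2}=\infty,\tag{18}$$
*then under every attack the estimates (2) satisfy $x_i(k)\to\theta^*$ almost surely and in mean square for all $i\in\mathcal R$. If (18) fails, then under the upper attack, with positive probability, $\liminf_kx_i(k)\ge\theta^*+1$ for all $i\in\mathcal S$.*

*Proof.* Suppose the second alternative in (18) holds. Write $Z_o(k)=\Lambda\Gamma_k+R_k$, where $R_k$ converges by Lemma 4. Fix $j_0$. The terms of (16) with $j<j_0$ tend to $-\infty$. The others are at most
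$$\sup_{j,l\ge j_0}\{R_l-R_j+C(\eta_j+\eta_l)\},$$
which tends to $0$ as $j_0\to\infty$. Thus $\limsup_k\max z(k)\le0$ a.s. If $\mathcal S=\emptyset$, the same conclusion follows from (15) and (17).

Applying this to $-z$ gives $z(k)\to0$ a.s. By Lemmas 4 and 5 and (15), $\sup_k\|z(k)\|\in L^2$. Dominated convergence gives convergence in mean square.

If (18) fails, then $\mathcal S\ne\emptyset$ and $\Lambda\Gamma_k$ is bounded below. By Lemma 4, there is $b$ such that the event $\{\inf_k\min Z(k)\ge-b\}$ has positive probability. Under the upper attack, (4) gives
$$z_{\mathcal S}(k)\ge Z(k)+\big(\min z_{\mathcal S}(k_*)\big)\mathbf 1.\tag{19}$$
The noise $n(k_*)$ has full support and is independent of $x(k_*)$, so the event $\{\min z_{\mathcal S}(k_*)\ge b+1\}$ also has positive probability. The two events are independent, because $Z$ uses only $n(k)$ with $k>k_*$. On their intersection, $z_{\mathcal S}(k)\ge\mathbf 1$ for all $k\ge k_*$. ∎

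*Remark 2.* The alternative $\mathcal S=\emptyset$ is the stochastic counterpart of known results. In particular, it is implied by strong $(2F+1)$-robustness with respect to the sensors [3, 5]. The second alternative has no noise-free counterpart: if $\kappa=0$, then (4) shows that $\min z_{\mathcal S}(k)$ never decreases after time $k_*$ under the upper attack. Condition (18) does not depend on the privacy level $\epsilon$, but the displacement $\Lambda\Gamma_k$ is proportional to $1/\epsilon$. Stronger privacy therefore strengthens the drift.

Below, "succeeds" means that all non-faulty estimates converge to $\theta^*$ a.s., for every $\theta^*$ and every attack.

**Corollary 1.** *Assume A1–A4 and $\sum_k\alpha_k^{3/2}=\infty$.*

*(i) If $\mathcal A=\emptyset$, then (2) succeeds if and only if every agent can be reached from a sensor by a directed path.*

*(ii) On a complete graph, (2) succeeds if and only if there are more non-faulty sensors than faulty agents.*

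*(iii) Let $\mathcal V_1,\mathcal V_2$ be disjoint nonempty sets of at most $F$ agents each. Consider the two scenarios in which one set is $\mathcal A$ and the other is the set of non-faulty sensors. Unless $\Lambda=0$, (2) succeeds in exactly one of them. No algorithm in which each agent knows only the graph, $F$ and its own $H_i$ succeeds in both.*

*Proof.* (i) All agents in $\mathcal C$ can be reached. If $\mathcal S\ne\emptyset$, then all of $\mathcal S$ can be reached exactly when $p_i>0$ for some $i\in\mathcal K$. Apply Theorems 1 and 2 with $q=0$.

(ii) Here $|\mathcal A|\le F$. With more than $F$ non-faulty sensors, $\mathcal S=\emptyset$. Otherwise $p_i$ is their number and $q_i=|\mathcal A|$ for all $i\in\mathcal S$, and Theorems 1 and 2 apply.

(iii) In both scenarios $\mathcal S=\mathcal V\setminus(\mathcal V_1\cup\mathcal V_2)$, which is nonempty, and the roles of $p$ and $q$ are exchanged. Theorems 1 and 2 give the first claim. For the second, let $\mathcal V_1$ behave as sensors of $\theta_1$ and $\mathcal V_2$ as sensors of $\theta_2\ne\theta_1$. This execution is admissible in both scenarios, and an agent of $\mathcal S$ cannot converge to both values. ∎

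If instead $\sum_k\alpha_k^{3/2}<\infty$, Theorem 2 shows that $F+1$ non-faulty sensors are necessary, even without faults. The next theorem shows that learning through discarded messages eventually gives the usual stochastic approximation error $\sqrt{\alpha_k}$, up to a logarithm.

**Theorem 3** (Rate). *Assume A1–A3, $\mathcal S\ne\emptyset$, $\Lambda<0$, and $\alpha_k=a(k+1)^{-\gamma}$ with $1/2<\gamma\le2/3$. Suppose $\mathbb Ee^{c\|\omega_i(0)\|}<\infty$ for some $c>0$ and all $i\in\mathcal R$. Under every attack, almost surely,*
$$\max_{i\in\mathcal R}|x_i(k)-\theta^*|=O(k^{-\gamma/2}\log k),$$
*and the left side is not $o(k^{-\gamma/2})$.*

*Proof.* Since $n(k)=O(\alpha_k\log k)$ a.s., we may work with $z$. Each $\nu_i(k)$ is a linear combination of the i.i.d. centered subexponential variables $w_i(j)/\alpha_j$, with squared coefficients summing to $O(\alpha_k)$. Bernstein's inequality and the Borel–Cantelli lemma give $\nu(k)=O(s_k\log k)$. Hence $\eta_k=O(s_k\log k)$.

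By (10), for large $j$ the $j$th term of (16) is at most
$$C's_j\log j-\tfrac12|\Lambda|(\Gamma_k-\Gamma_j),$$
where $C'$ is random and finite. This expression is eventually increasing in $j$, because $j^{-1-\gamma/2}\log j=o(j^{-3\gamma/2})$. It is therefore at most $C's_k\log k$. The finitely many earlier terms tend to $-\infty$. The same argument for $-z$ completes the upper bound.

For the lower bound, (3) for $\pm z$ gives
$$|z_o(k+1)-z_o(k)-n_o(k+1)|\le C\alpha_k\|z(k)\|.$$
Divide the times after $k_*$ into windows $[k_m,k_{m+1})$ with $\sum\alpha_k\in[1,2]$. If $z(k)=o(s_k)$, the sum of $n_o(k+1)$ over the $m$th window is $o(s_{k_m})$. But these sums are independent, with variances of exact order $s_{k_m}^2$ and fourth moments $O(s_{k_m}^4)$. By the Paley–Zygmund inequality and the second Borel–Cantelli lemma, their absolute values exceed $cs_{k_m}$ infinitely often, almost surely. ∎

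**Theorem 4** (Takeover). *Assume A1–A4, $\mathcal S\ne\emptyset$, $\Lambda>0$, and $\sum_k\alpha_k^{3/2}=\infty$. The following hold almost surely.*

*(i) Under every attack, $|x_i(k)-\theta^*|\le\Lambda\Gamma_k+O(1)$ for $i\in\mathcal R$. Under the upper attack, $x_i(k)-\theta^*=\Lambda\Gamma_k+O(1)\to\infty$ for $i\in\mathcal S$.*

*(ii) If all faulty agents always send the same constant $\zeta$, then $x_i(k)\to\zeta$ for every $i\in\mathcal S$.*

*Proof.* Part (i) follows from (16) for $\pm z$, (19), and Lemma 4.

For (ii), put $\hat z=\tilde x_{\mathcal S}-\zeta\mathbf 1$. By (1),
$$\hat z(k+1)\le\hat z(k)+\alpha_k\hat f(\hat z(k))+n_{\mathcal S}(k+1),$$
where $\hat f_i(y)$ is $T_{F-p_i,F}$ applied to $(y_j-y_i)_{j\in\mathcal N_i\cap\mathcal S}$ and $q_i$ copies of $-y_i$. The map $y\mapsto y+\alpha_k\hat f(y)$ preserves order for $k\ge k_*$. By (1), $\hat f(y)=\tilde G(y)=-G(-y)$ when $y\ge0$.

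Let $\tilde Z$ solve (9) with $\tilde G$, and put
$$b_k=\max\Big\{\|\hat z(k_*)\|,\ \max_{k_*\le j\le k}\big(-\min\tilde Z(j)\big)\Big\},\qquad u(k)=\tilde Z(k)+b_k\mathbf 1.$$
Since $u\ge0$ and $b_k$ is nondecreasing, induction gives $\hat z(k)\le u(k)$. Lemma 4, applied to $-\tilde Z$, gives $\tilde Z(k)=(R-\Lambda\Gamma_k)\mathbf 1+o(1)$ for a finite random $R$. As $\Lambda\Gamma_k$ increases to infinity, $b_k=\Lambda\Gamma_k-R+o(1)$. Hence $u(k)\to0$. The same argument applies to $-\hat z$. ∎

## 4 | EXAMPLES

Both examples have $F=1$ and are solved analytically.

**One sensor, no faults.** Take the complete graph on $n+1\ge5$ agents, with a single sensor. Then $|\mathcal S|=n$, $p_i=1$, $q_i=0$, and
$$G_i(x)=\sum_{j\in\mathcal S}x_j-\max x-(n-1)x_i.$$
Let $\bar X$ be the average of the coordinates of $X$. Then $X-\bar X\mathbf 1$ is an Ornstein–Uhlenbeck process with rate $n-1$, and $\bar X$ has drift $\bar X-\max X$. With independent standard normal $g_i$, this gives
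$$\Lambda=-\frac{\mathbb E\max(g_1,\dots,g_n)}{\sqrt{2(n-1)}},$$
which is about $-0.420$ for five agents. With $\alpha_k=(k+1)^{-0.6}$, every agent learns $\theta^*$ almost surely. With $\alpha_k=5/(2k+2)$, the step size simulated in [8], convergence fails with positive probability from every initial state.

*Remark 3.* The second choice satisfies Assumptions A1–A4 of [8], so it is a counterexample to Theorems 4 and 5 there. Those proofs treat the Laplacian of the reduced graph as fixed and use observability among its roots. That Laplacian depends on the noisy messages, and its roots need not include a sensor. The privacy guarantee of [8] is not affected.

**Position against numbers.** Start with a complete graph on $n\ge5$ agents without sensors. Add a hub that is heard by all of them. Add also $n-1$ outer agents, each heard by exactly one original agent, with no two heard by the same one. Let every added agent listen to three original agents.

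This graph is 3-robust. Indeed, a nonempty set that misses the original agents is 3-reachable, and two disjoint sets that both meet them are covered by the robustness of the complete graph.

Take $\alpha_k=(k+1)^{-0.6}$. If the hub is a sensor and all outer agents are faulty, Theorem 1 gives $\Lambda<0$. One sensor then prevails over $n-1$ Byzantine agents. If the roles are exchanged, then $\Lambda>0$. A hub stuck at $\zeta$ then draws all $n$ original agents to $\zeta$, despite $n-1$ correct sensors.

## 5 | CONCLUSION

Privacy noise gives the messages removed by a trimming filter a cumulative effect, equal to $\sqrt2\,\kappa\Lambda\sum_{j<k}\alpha_j^{3/2}$ up to a convergent term in the comparison system (9). For a scalar parameter, unit weights and Assumptions A1–A4, this yields the exact convergence condition for the algorithm of [8]. When the series diverges, the effect lets well-placed sensors overcome the $F+1$ barrier, and it lets well-placed faulty agents take over.

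Two questions remain open. One is the case of edge-dependent weights, for which the update need not preserve order. The other is whether the sign of $\Lambda$ has a combinatorial description when neither side has a local majority throughout $\mathcal K$.
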